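# Foothold Dynamics and High-Gain Instability of Global-Position Tracking Control for Three-Domain Bipedal Walking

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A global-position tracking (GPT) controller prescribes where a biped's trunk should be at each instant. This paper asks whether the feet keep up with the trunk. We study the full-order model and input-output linearizing controller of Gao, Barhydt, Niezrecki, and Gu for walking through full actuation, underactuation, and over actuation domains. Their error state omits the pose of the support foot relative to the trunk's path. For any regular, symmetric, straight gait with zero output error, and for high gains in the full and over actuation domains, we reduce local stability to a 3×3 foothold matrix, except in marginal cases. As all gains grow, three multipliers of the step map converge to −1, −1, and μ, where μ is given explicitly by the landing geometry. High gains therefore make convergence at best exponentially slow. They destabilize the gait if the heel lands ahead of the support toe while moving forward without yawing. We construct such gaits, which shows that the published high-gain stability condition is insufficient. For short underactuation phases we obtain an asymptotically sharp range of stabilizing gains. Two nonlinear estimates describe the same mechanism for sagittal walking at varying speed and for turning with parallel feet.*

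## 1 INTRODUCTION

A walking step with a rolling foot passes through three contact conditions. The robot has full actuation (FA) while its support foot is flat, underactuation (UA) while that foot pivots on its toe, and over actuation (OA) while both feet touch the ground. Global-position tracking (GPT) requires the robot to follow a timed trajectory in the world through all three.

Several controllers address parts of this task. Zhao et al. [2] realized periodic multi-contact gaits. Xiong et al. [3] controlled the global position of an underactuated biped through step planning. Gu et al. [4] proved asymptotic GPT for fully actuated walking. Their analysis includes the lateral foothold error, which their controller regulates directly until landing. Gao and Gu [5] treated planar multi-domain GPT.

Gao et al. [1] extended the latter design to three-dimensional (3-D) walking. Their controller regulates the trunk against time in the FA and OA domains. In the UA domain it ties the joint angles to the distance that the trunk has traveled. Theorem 1 of [1] asserts local stability when the references are consistent with the impacts and the outputs converge quickly enough within each domain.

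However, zero output error in the FA domain does not determine the robot's state, because the support foot can stand anywhere within reach. The next footprint is chosen in the UA domain, whose outputs do not refer to the desired path. It is therefore natural to ask how the footprints evolve relative to the trunk, and whether higher gains help them follow it.

Three lines of earlier work are related to the answer. Morris and Grizzle [6] and Ames et al. [7] used fast output convergence to reduce stability to the dynamics on a hybrid invariant manifold. We borrow this idea, but not their theorems, since the zero-output set here is not hybrid invariant. Shih et al. [8] and Narkhede et al. [9] studied controllers whose symmetry leaves the robot's heading or position neutral. The GPT controller has no such rotational or lateral symmetry, yet we find that neutral modes reappear in the footprints as the gains grow. Seyfarth et al. [10] and Wisse et al. [11] showed that swing-leg retraction improves the stability of simple running and walking models. We obtain a retraction condition of purely kinematic origin for the full-order model.

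The contributions are as follows. Items (a)–(c) concern regular, symmetric, straight gaits with zero output error.

- **(a)** Reduction of the linearized step map to a 3×3 foothold matrix, for arbitrary UA gains and high FA and OA gains. This gives both a stability test and an instability test.
- **(b)** A closed form for the spectrum when all gains are high. It contains no inertial parameters.
- **(c)** An asymptotically sharp range of stabilizing UA gains for short UA phases.
- **(d)** Nonlinear estimates that need no periodic gait: a foothold recursion for forward sagittal walking, and a turning bound for parallel-foot references.
- **(e)** A robot with gaits that are stable at moderate UA gains but unstable when all gains are high, contrary to Theorem 1 of [1].

Section 2 states the model and controller. Section 3 derives the foothold dynamics, and Section 4 gives the stability results. Section 5 treats varying speeds and curved paths, and Section 6 gives the example. Sections 7 and 8 discuss and summarize the results. The Appendix contains the proofs.

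## 2 FULL-ORDER MODEL AND CONTROLLER FOR THREE-DOMAIN WALKING

This section recalls the closed-loop system of [1].

### 2.1 Walking Domains and Switching Events

The robot is a rigid-body tree on flat ground with $n$ actuated revolute joints $q\in\mathbb R^n$. Its base (trunk) has horizontal position $(x_b,y_b)$ and heading $\psi_b$. Each foot has a heel line and a parallel toe line. A step consists of three domains.

1. **FA domain.** The support foot is flat. The domain ends when the normal force on its heel reaches zero.
2. **UA domain.** The support foot rolls forward about its toe line through an unactuated angle $\alpha$. The domain ends when the height $h$ of the swing heel reaches zero.
3. **OA domain.** The trailing toe line and the leading heel line are fixed. The domain ends when the pitch $\beta$ of the leading foot reaches zero, and the trailing foot is then released.

The state is continuous at heel liftoff. Heel strike and toe strike are rigid plastic impacts. As in [1], contacts hold without slipping until the next switching event.

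The model assumes line contact, although a perturbed heel line may arrive slightly tilted. We allow any smooth resolution of this mismatch that has the following properties.

**(A1)** The height $h$ is measured at the heel's midpoint. The heel-strike reset is smooth, respects horizontal translations and left-right reflection, and equals the rigid impact when the heel line is level. It preserves the trailing contact, the horizontal base position, and the horizontal position and heading of the landing heel line.

### 2.2 Phase Variable and Output Functions

The phase variable is the distance traveled within the step:

$$\dot\theta=\sqrt{\dot x_b^2+\dot y_b^2},\qquad \theta=0\ \text{ at the start of each FA domain.}\tag{1}$$

It depends on the path taken, so we treat it as an additional state. The outputs are

$$y_i=\begin{bmatrix}(x_b,y_b,\psi_b)^T-(x_d,y_d,\psi_d)^T(t)\\ c_i-\phi^i(\theta)\end{bmatrix}\quad(i\in\{F,O\}),\qquad y_U=q-\phi^U(\theta).\tag{2}$$

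The references $\phi^i$ are smooth. Both $c_F$ and $c_O$ contain the base height, roll, and pitch, and the upper-body joints. In addition, $c_F$ contains the swing-foot pose in a frame that follows the base position and heading, while $c_O$ contains the pitch angles of both feet.

### 2.3 Input-Output Linearizing Control

The torques are chosen so that

$$\ddot y_i=\nu_i,\qquad \nu_i=-k_{p,i}\,y_i-k_{d,i}\,\dot y_i.\tag{3}$$

The gains are positive scalars, as in the simulations of [1]. We write $x_i=(y_i,\dot y_i)$. For fixed $\bar k_p,\bar k_d>0$, the FA and OA gains are $(\lambda^2\bar k_p,\lambda\bar k_d)$ with $\lambda\ge1$. The UA gains are denoted $(k_p,k_d)$.

## 3 FOOTHOLD DYNAMICS OF THREE-DOMAIN WALKING

This section identifies the missing state and computes its linearized step-to-step dynamics.

### 3.1 Nominal Gait

In Sections 3 and 4 the desired trajectory is $(x_d,y_d,\psi_d)=(vt,0,0)$ with $v>0$, and we make two further assumptions.

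**(A2)** The robot and references are left-right symmetric. There is a solution on which all outputs vanish, with switching times $0<T_1<T_2<T$ in its first step. Each step mirrors the preceding one and advances by $L=vT$. The base stays on the $x$-axis with $\dot x_b>0$, and the heel line lands level.

**(A3)** Along this solution, including the endpoints of each domain, the contact constraints are independent and the decoupling matrices have full row rank. In the FA and OA domains, $(x_b,y_b,\psi_b,c_i)$ are local coordinates for the configurations compatible with the contacts. Each switching function is nonzero until its switching time and then crosses zero transversally.

This nominal gait does not depend on the gains. Its speed may vary within the UA domain, whose duration is $\tau_U:=T_2-T_1$.

### 3.2 Foothold Error and Step Map

Attach a planar frame $f=(x_f,y_f,\psi_f)$ rigidly to the horizontal projection of each heel line. Choose it so that, at a nominal landing, its axes are parallel to the world axes and its origin is the point of the $x$-axis abreast of the heel's midpoint. Once the foot has landed, we call this frame its *footprint*.

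The *foothold error* $z=(a,b,c)\in\mathbb R^3$ is the deviation of $(x_f-x_b,\ y_f,\ \psi_f)$ from its nominal value, evaluated for the support foot at the start of a step.

The closed loop is invariant under $(t,x)\mapsto(t+t_0,x+vt_0)$. We use this to place $x_b=0$ at the start of every step, and we reflect every second step. Reflection acts on $z$ by $R=\mathrm{diag}(1,-1,-1)$.

By (A3), the state at the start of a step is then determined by $X=(x_F,z)\in\mathbb R^{2n+3}$. For fixed gains, one step defines a smooth map $P$ near $X=0$, with $P(0)=0$. Stability of the gait means stability of this fixed point.

**Proposition 1 (Properties of the phase variable).** *Assume (A1)–(A3). For fixed gains, $\theta=x_b+O(\|X\|^2)$ throughout a step.*

*Moreover, at any UA state with $\dot y_U=0$, $\dot y_b=0$, and $\dot x_b>0$, the decoupling matrix is invertible if and only if $\partial x_b/\partial\alpha\ne0$ and the angular momentum $\sigma$ about the toe line is nonzero. This second statement does not use (A2) or (A3).*

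**Rationale of proof:** Lateral motion changes the length of a straight path only at second order. The decoupling matrix reduces to a rank-one perturbation of the identity. See Appendix A.1. ∎

### 3.3 Landing Kinematics

Consider the nominal configuration at a time $t\in[T_1,T_2]$. Displace the support footprint infinitesimally by $z$ and the joints by $\delta q$. By Proposition 1, exactly one $\delta\alpha$ keeps $x_b$ unchanged. The resulting displacement of the swing heel defines kinematic matrices $G$ and $D$:

$$\delta(f,h)=G(t)\,z+D(t)\,\delta q.\tag{4}$$

Just before the nominal heel strike, let

$$s=(s_x,s_y,s_\psi)^T:=\dot f/|\dot h|,\qquad \Pi:=[\,I_3\ \ s\,].\tag{5}$$

The matrix $\Pi$ slides a displaced heel along its landing direction until it meets the ground.

Let $H$ be the base height at heel strike. Let $\ell$ be the signed distance, measured in the $x$-direction, from the support toe line to the midpoint of the landing heel. Define the *landing multiplier*

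$$\boxed{\ \mu:=1+\frac{\ell}{H}\,\frac{\dot x_f}{|\dot h|}\ }\tag{6}$$

If the foot lands without yawing, $\dot x_f$ is the forward velocity of the heel relative to the ground.

### 3.4 Foothold Matrix

The UA gains enter through two numbers $\rho_0$ and $\rho_1$, defined by

$$y(\tau_U)=\rho_0\,y(0)+\rho_1\,\dot y(0)\quad\text{for all solutions of}\quad \ddot y+k_d\dot y+k_py=0.$$

**Proposition 2 (Reduction to the foothold matrix).** *Assume (A1)–(A3). There are matrices $E_0,E_1,B_0,B_1$ and constants $C,\gamma>0$, independent of $\lambda,k_p,k_d$, such that the foothold matrix*

$$A:=R\,\Pi\,\big[G(T_2)+D(T_2)(\rho_0E_0+\rho_1E_1)\big]\tag{7}$$

*satisfies, for all $\lambda\ge1$ and $k_p,k_d>0$,*

$$\left\|P'(0)-\begin{bmatrix}0&B_0+B_1A\\0&A\end{bmatrix}\right\|\le C(1+k_p+k_d)^2e^{-\gamma\lambda}.\tag{8}$$

*The part of $A$ that does not involve the gains is*

$$A_\infty:=R\,\Pi\,G(T_2)=\begin{bmatrix}\mu&0&0\\-\ell s_y/H&-1&-L\\-\ell s_\psi/H&0&-1\end{bmatrix}.\tag{9}$$

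**Rationale of proof:** The FA controller holds the trunk and swing foot in place, so a foothold error becomes a joint error $E_0z$. The UA controller then removes part of that joint error, which transfers the foothold error to the swing foot. The landing configuration is fixed by the remaining joint error and by the relations $\theta=x_b$ and $h=0$. Consequently, the internal dynamics of the UA domain need only be bounded, not solved. See Appendix A.2. ∎

## 4 CLOSED-LOOP STABILITY ANALYSIS

This section converts the reduction into stability and instability conditions. We write $r(\cdot)$ for the spectral radius.

### 4.1 Fixed Gains in the UA Domain

**Theorem 1 (Closed-loop stability conditions).** *Assume (A1)–(A3) and fix the UA gains.*

1. *If $r(A)<1$, the gait is locally exponentially stable for all sufficiently large $\lambda$.*
2. *If $r(A)>1$, the gait is unstable for all sufficiently large $\lambda$.*

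*For any gains, instability of the gait shows up in the outputs. That is, there is $\varepsilon_0>0$ such that solutions starting arbitrarily close to the gait reach a step with $\|x_F\|+\|y_U\|\ge\varepsilon_0$, each term being evaluated on entry to its domain.*

**Rationale of proof:** Equation (8) gives convergence of the spectrum. The last claim holds because $E_0$ is injective. See Appendix A.3. ∎

### 4.2 High Gains in All Domains

**Theorem 2 (High-gain spectrum).** *Assume (A1)–(A3), and use the gains $(\lambda^2\bar k_p,\lambda\bar k_d)$ in all three domains. As $\lambda\to\infty$, the eigenvalues of $P'(0)$ converge, exponentially fast in $\lambda$, to*

$$\mu,\quad -1,\quad -1,\quad\text{and } 0 \text{ with multiplicity } 2n.$$

*In particular:*

1. *For every such gait, $r(P'(0))\ge1-Ce^{-\gamma\lambda}$ with some $C,\gamma>0$.*
2. *If $|\mu|>1$, the gait is unstable for all sufficiently large $\lambda$.*

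**Rationale of proof:** Both $\rho_0$ and $\rho_1$ are exponentially small, so $A\to A_\infty$. See Appendix A.3. ∎

Suppose that the heel lands ahead of the toe ($\ell>0$) without yawing. Then

$$|\mu|<1\iff-\frac{2H}{\ell}<\frac{\text{forward velocity of the heel}}{\text{downward speed of the heel}}<0.\tag{10}$$

Retraction relative to the hip is thus not enough: the heel must move backward relative to the ground.

The mechanism is as follows. If the support foot lags behind the trunk, the robot leans farther forward at each value of $\theta$, and its heel lands early. A heel that is still advancing then makes a short step, so the next foot lags by more.

The two multipliers at $-1$ belong to the lateral and heading errors of the feet. Their sign comes from the reflection. They form a Jordan block of $A_\infty$, because a heading error produces a lateral error that grows linearly.

### 4.3 Range of Stabilizing Gains

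**Theorem 3 (Short UA phases).** *Assume (A1)–(A3). For all UA gains,*

$$\|A-(1-\rho_0)A_\infty\|\le K\tau_U,\tag{11}$$

*where the gain-independent constant is*

$$K=\|\Pi\|\Big(\max_{[T_1,T_2]}\|\dot G+\dot DE_0\|+\|D(T_2)E_1\|\Big).$$

*Hence, for every $K_0,\varepsilon>0$ there is $\tau_0>0$ with the following property. If $K\le K_0$, $\|A_\infty\|\le K_0$, and $\tau_U\le\tau_0$, then for fixed UA gains and all sufficiently large $\lambda$ the gait is*

$$\begin{aligned}&\text{locally exponentially stable if}&&(1-\rho_0)\max(1,|\mu|)\le1-\varepsilon,\\&\text{unstable if}&&(1-\rho_0)\max(1,|\mu|)\ge1+\varepsilon.\end{aligned}\tag{12}$$

**Rationale of proof:** At heel liftoff, the joint error exactly cancels the effect of the foothold error on the swing foot. A fraction $\rho_0$ of this correction survives until landing. See Appendix A.4. ∎

For critical damping, $k_p=\omega^2$ and $k_d=2\omega$, we have $\rho_0=(1+\omega\tau_U)e^{-\omega\tau_U}$. If $|\mu|>1$, Eq. (12) is an *upper* limit on $\omega$, with asymptotic threshold

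$$(1+\omega\tau_U)e^{-\omega\tau_U}=1-1/|\mu|.$$

Within the scope of Theorem 3, an overshoot $\rho_0\le-\varepsilon$ is destabilizing for every value of $\mu$.

## 5 EXTENSION TO VARYING SPEEDS AND CURVED PATHS

This section drops (A2) and (A3). It considers any solution of the model with (A1) along which Eq. (3) holds. The references need not be consistent with the impacts.

### 5.1 Sagittal Walking with an Arbitrary Speed Profile

Consider motion in the sagittal plane with an arbitrary $x_d(t)$. Given $q$, choose $\alpha$ so that the swing heel touches the ground. Let $\xi(q)$ and $\Lambda(q)$ be the resulting forward positions of the base and the swing heel, measured from the support footprint. Set

$$\bar d(\theta)=\theta-\xi(\phi^U(\theta)),\qquad \bar\Lambda(\theta)=\Lambda(\phi^U(\theta)).$$

Let $d_k$ be the value of $x_f-x_b$ for the support foot at the start of step $k$. Let $\theta_k$ be the phase at that step's heel strike. We use three conditions.

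- **(C1)** The base moves forward, and $\theta_k$ lies in a fixed compact interval $\Theta$.
- **(C2)** The functions $\xi$ and $\Lambda$ are smooth, with Lipschitz constant $c_1$, on a region containing $\phi^U(\Theta)$ and the actual landing postures. For fixed $L$ and $c_2$, the reference $\phi^O_\beta$ of the leading-foot pitch satisfies $|\theta-L|\le c_2|\phi^O_\beta(\theta)|$ at the toe strikes.
- **(C3)** For a fixed $e\ge0$, $\|y_U\|\le e$ at heel strike and $\|y_O\|\le e$ at toe strike.

By Eq. (3), $e$ is exponentially small in the gain scale whenever the entry errors are bounded and the domain durations are bounded below.

**Theorem 4 (Nonlinear foothold recursion).** *On each sagittal step that satisfies (C1)–(C3), with $C=c_1+c_2$,*

$$|d_k-\bar d(\theta_k)|\le Ce,\qquad |d_{k+1}-d_k-\bar\Lambda(\theta_k)+L|\le Ce.\tag{13}$$

*Suppose also that $\bar\Lambda(\theta^*)=L$ for some $\theta^*\in\Theta$, and that $\bar d'\ne0$ and $\bar\Lambda'/\bar d'\ge m>0$ on $\Theta$. Then the quantity*

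$$|d_k-\bar d(\theta^*)|-C(1+1/m)e,$$

*once positive, grows by a factor of at least $1+m$ on each such step. One of (C1)–(C3) must then fail after finitely many steps.*

**Rationale of proof:** For forward sagittal motion the relation $\theta=x_b$ is exact, so the landing geometry gives the recursion directly. See Appendix A.5. ∎

### 5.2 Turning with Parallel Feet

**Theorem 5 (Turning bound).** *Suppose that $\phi^U$ keeps the swing heel line parallel to the support toe line, with both feet facing the same way. Use the UA gains $(\omega^2,2\omega)$. Consider a 3-D solution whose UA phases last at least $\tau\ge1/\omega$ and begin with $\|y_U\|_1\le r_0$ and $\|\dot y_U\|_1\le r_1$. If*

$$\eta:=e^{-\omega\tau}\big[(1+\omega\tau)r_0+\tau r_1\big]<\pi/2,\tag{14}$$

*then the headings of consecutive footprints differ by at most $\eta$. This holds for every desired trajectory and all FA and OA gains.*

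**Rationale of proof:** The relative orientation of the feet depends only on the joint angles. See Appendix A.6. ∎

For example, let the desired path be a circle, with tangent heading and at least $L_0$ of arc covered per step. Under the hypotheses of Theorem 5, the accumulated angle between the feet and the desired heading can stay bounded only if the radius is at least $L_0/\eta$. For fixed $\tau,r_0,r_1$, this radius grows exponentially with $\omega$.

## 6 EXAMPLE

This section shows that the assumptions can be met with any landing multiplier.

**Proposition 3 (Realization of every multiplier).** *There is a 3-D robot with 13 joints such that, for every $\mu_0\in\mathbb R$ and all sufficiently small $\tau_U>0$, some smooth references give a gait satisfying (A1)–(A3) with $\ell>0$ and $\mu=\mu_0$. For fixed $\mu_0$, both $K$ and $\|A_\infty\|$ stay bounded as $\tau_U\to0$.*

*If $|\mu_0|>1$, the instability in Theorem 2 already occurs among sagittal motions. For these motions the heel lands level, so the convention in (A1) plays no role.*

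**Rationale of proof:** We prescribe trunk and foot motions that respect both impacts. A wheel in the trunk then supplies the required angular momentum balance. See Appendix A.7. ∎

Take $\mu_0=2$, a sufficiently short UA phase, critically damped UA gains, and sufficiently large $\lambda$. Theorem 3 gives the following outcomes for one and the same gait.

| $\omega\tau_U$ | $(1-\rho_0)\mu$ | Outcome |
|---|---|---|
| 1 | 0.53 | locally exponentially stable |
| 3 | 1.60 | unstable |

The asymptotic threshold is $\omega\tau_U\approx1.68$.

This gait has zero output error across every switching event. By Theorems 1 and 2, its output errors are nevertheless unstable at arbitrarily high convergence rates in all three domains. Impact consistency and fast convergence therefore do not imply the stability asserted in Theorem 1 of [1].

## 7 DISCUSSION

The argument in [1] writes the reset maps as functions of time and the error state alone. They also depend on the footprints, through the matrices $E_0,E_1,B_0,B_1$ above. Fast output convergence does not remove this dependence. In the fully actuated setting of [4], the foot is placed by directly controlled outputs. Here the UA controller treats the FA controller's foot-placement correction as an error and removes it.

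The results are compatible with the successful simulations in [1]. The reported step length of 7.1 cm, speed of 25 cm/s, and UA share of 8% give $\tau_U\approx0.023$ s. With the reported gains $k_p=225$ and $k_d=50$,

$$\rho_0=\tfrac18\big(9e^{-5\tau_U}-e^{-45\tau_U}\big)\approx0.96.$$

This suggests that the feet followed the path because the UA feedback had little time to act. The estimate is only indicative, since we have not verified our hypotheses for that simulation.

The analysis has several limitations. The model does not enforce friction cones, torque limits, self-collision, or unilateral contact conditions other than the switching events. Theorems 1–3 are local, so they also apply to gaits that satisfy such constraints with a margin, but we do not claim this for the example. The example uses smooth references rather than Bézier polynomials, a distinction that the proof in [1] does not use. The neighborhoods in the stability statements depend on the gains. Finally, when $|\mu|\le1$, Theorem 2 does not decide on which side of the unit circle the nearly neutral multipliers lie.

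## 8 CONCLUSION

Under three-domain GPT control, the footprints have dynamics that the output errors do not capture. For regular, symmetric, straight gaits with zero output error and high FA and OA gains, a 3×3 matrix decides stability outside the marginal case. Its high-gain eigenvalues are $-1$, $-1$, and a multiplier fixed by the landing geometry. For short UA phases, these eigenvalues are approximately scaled by the fraction of joint error that the UA controller removes. The UA gains must therefore be chosen together with the landing direction, and raising them can destabilize a stable gait.

## REFERENCES

[1] Gao, Y., Barhydt, K., Niezrecki, C., and Gu, Y., 2023, "Provably stabilizing global-position tracking control for hybrid models of multi-domain bipedal walking via multiple Lyapunov analysis," arXiv:2304.13943.

[2] Zhao, H., Hereid, A., Ma, W.-L., and Ames, A. D., 2017, "Multi-contact bipedal robotic locomotion," *Robotica*, 35(5), pp. 1072–1106.

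[3] Xiong, X., Reher, J., and Ames, A. D., 2021, "Global position control on underactuated bipedal robots: Step-to-step dynamics approximation for step planning," Proc. IEEE International Conference on Robotics and Automation; arXiv:2011.06050.

[4] Gu, Y., Gao, Y., Yao, B., and Lee, C. S. G., 2022, "Global-position tracking control for three-dimensional bipedal robots via virtual constraint design and multiple Lyapunov analysis," *ASME Journal of Dynamic Systems, Measurement, and Control*, 144(11), p. 111001.

[5] Gao, Y., and Gu, Y., 2019, "Global-position tracking control of multi-domain planar bipedal robotic walking," Proc. ASME Dynamic Systems and Control Conference, p. V001T03A009.

[6] Morris, B., and Grizzle, J. W., 2009, "Hybrid invariant manifolds in systems with impulse effects with application to periodic locomotion in bipedal robots," *IEEE Transactions on Automatic Control*, 54(8), pp. 1751–1764.

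[7] Ames, A. D., Galloway, K., Sreenath, K., and Grizzle, J. W., 2014, "Rapidly exponentially stabilizing control Lyapunov functions and hybrid zero dynamics," *IEEE Transactions on Automatic Control*, 59(4), pp. 876–891.

[8] Shih, C.-L., Grizzle, J. W., and Chevallereau, C., 2012, "From stable walking to steering of a 3D bipedal robot with passive point feet," *Robotica*, 30(7), pp. 1119–1130.

[9] Narkhede, K. S., Motahar, M. S., Veer, S., and Poulakakis, I., 2023, "Reactive gait composition with stability: Dynamic walking amidst static and moving obstacles," arXiv:2303.16165.

[10] Seyfarth, A., Geyer, H., and Herr, H., 2003, "Swing-leg retraction: A simple control model for stable running," *Journal of Experimental Biology*, 206, pp. 2547–2555.

[11] Wisse, M., Atkeson, C. G., and Kloimwieder, D. K., 2005, "Swing leg retraction helps biped walking stability," Proc. IEEE-RAS International Conference on Humanoid Robots.

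[12] Bhatia, R., 1997, *Matrix Analysis*, Springer, Section VIII.1.

## APPENDIX A: PROOFS OF PROPOSITIONS AND THEOREMS

### A.1 Proof of Proposition 1

The difference $\theta-x_b$ starts at zero and is continuous across the switching events. Near the gait, $\dot x_b$ is bounded below and $\dot y_b=O(\|X\|)$. The first claim follows from

$$0\le\dot\theta-\dot x_b\le\dot y_b^2/(2\dot x_b).$$

For the second claim, partition the UA inertia matrix according to $(\alpha,q)$. The torques assign $\ddot q$ bijectively. The unactuated equation then gives $\ddot\alpha=-M_{\alpha q}\ddot q/M_{\alpha\alpha}$, up to terms that depend only on the state.

At the given state, $\ddot\theta=\ddot x_b$. The coefficient of $\ddot q$ in $\ddot y_U$ is therefore $I-(\phi^U)'p$, with the row vector

$$p=\frac{\partial x_b}{\partial q}-\frac{\partial x_b}{\partial\alpha}\frac{M_{\alpha q}}{M_{\alpha\alpha}}.$$

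Using $\dot q=(\phi^U)'\dot\theta$, $\dot\theta=\dot x_b$, and $\sigma=M_{\alpha\alpha}\dot\alpha+M_{\alpha q}\dot q$, its determinant is

$$1-p\,(\phi^U)'=\frac{\dot x_b-p\dot q}{\dot\theta}=\frac{\partial x_b}{\partial\alpha}\,\frac{\sigma}{M_{\alpha\alpha}\dot\theta}.\qquad∎$$

### A.2 Proof of Proposition 2

Start a step from $\epsilon X$. Let $\delta$ denote the derivative at $\epsilon=0$, taken at fixed time unless stated otherwise. The solution in each domain is continued smoothly slightly past its switching times.

The symbol $\approx$ means equality up to $C(1+k_p+k_d)^2e^{-\gamma\lambda}\|X\|$. The constants do not depend on $\lambda,k_p,k_d$, and powers of $\lambda$ are absorbed by decreasing $\gamma$. Proposition 1 gives

$$\delta\theta=\delta x_b,\tag{15}$$

both at fixed times and for the values at switching events.

**FA domain.** By Eq. (3), $\delta x_F(T_1)$ and $\delta\nu_F(T_1)$ are bounded by $Ce^{-\gamma\lambda}\|X\|$. The first output is $x_b-vt$, so Eq. (15) gives the same bound for $\delta\theta(T_1)$.

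By (A3), the mechanical state is a smooth, gain-independent function of $(t,\theta,x_F,z)$. Let $E(t)$ be the derivative of $q$ with respect to $z$ when the FA controlled variables are held at their nominal values. Set $E_0=E(T_1)$. At $T_1$ we then have

$$\delta q\approx E_0z,\qquad\delta\dot q\approx\dot E(T_1)z.$$

**Heel liftoff.** The heel force is a smooth, gain-independent function of time, the state, and $\nu_F$. By transversality, the liftoff time has variation $\delta T_1\approx Jz$ for a gain-independent row vector $J$.

The state is continuous at liftoff. Its variation therefore changes by $\delta T_1$ times the difference between the nominal vector fields before and after liftoff. These fields agree in their configuration and $\theta$ components. Write $[\![\cdot]\!]$ for the nominal value before liftoff minus the value after. Then

$$\delta y_U(T_1)\approx E_0z,\qquad \delta\dot y_U(T_1)\approx E_1z,$$

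where

$$E_1=\dot E(T_1)+\big([\![\ddot q]\!]-(\phi^U)'[\![\ddot\theta]\!]\big)J.\tag{16}$$

None of the remainders so far involves the UA gains. In particular, the full variation on entry to the UA domain is at most $C\|X\|$.

**UA domain.** The quantity $k_py^2+\dot y^2$ does not increase along solutions of the scalar output equation. Hence

$$|\rho_0|\le1,\qquad|\rho_1|\le\tau_U,\qquad \max_{[T_1,T_2]}\|\delta\nu_U\|\le C(1+k_p+k_d)^2\|X\|.\tag{17}$$

It follows that

$$\delta y_U(T_2)\approx(\rho_0E_0+\rho_1E_1)z.\tag{18}$$

With $\nu_U$ regarded as the input, the UA system is gain-independent, and its nominal input is zero. Its variational equation is thus a fixed linear system driven by $\delta\nu_U$. By Eq. (17), the full variation at $T_2$ is at most $C(1+k_p+k_d)^2\|X\|$.

**Heel strike.** At $T_2$, put $\zeta=\delta\theta/\dot\theta$ and subtract $\zeta$ times the nominal velocity from the configuration variation. The remainder moves the support footprint by $z$ and the joints by

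$$\delta q-\zeta\dot q=\delta q-(\phi^U)'\delta\theta=\delta y_U.$$

It leaves $x_b$ unchanged, by Eq. (15) and $\dot x_b=\dot\theta$. Definition (4) therefore gives

$$\delta(f,h)=G(T_2)z+D(T_2)\,\delta y_U+\zeta(\dot f,\dot h).$$

The landing time has variation $\delta h/|\dot h|$, so the new footprint has variation $\Pi\,\delta(f,h)$. Since $\Pi(\dot f,\dot h)=0$ and $R^2=I$, Eq. (18) yields

$$\delta f_{\rm new}\approx RAz.\tag{19}$$

**OA domain.** The heel-strike switching function and reset do not depend on the gains. Thus $\|\delta x_O(T_2)\|\le C(1+k_p+k_d)^2\|X\|$, and Eq. (3) gives $\delta x_O(T)\approx0$. Because $x_O$ vanishes on the nominal gait, the same holds for its value at the actual toe strike.

At toe strike, $0=\beta=\phi^O_\beta(\theta)+y_{O,\beta}$, and transversality gives $(\phi^O_\beta)'(L)\ne0$. The final value of $\theta$ therefore has variation $\approx0$. So does the final value of $x_b$, by Eq. (15), and so does the final time, by the first OA output. After reflection, Eq. (19) shows that the next foothold error has variation $\approx Az$.

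By (A3), the state at toe strike is a smooth, gain-independent function of $t$, $\theta$, $x_O$, and the two footprints. Only the footprints have variations that are not $\approx0$. The next $x_F$ consequently has variation $\approx B_0z+B_1Az$ for fixed matrices $B_0$ and $B_1$. This proves Eq. (8).

**Evaluation of $A_\infty$.** Move the whole robot rigidly with its support footprint by $z=(a,b,c)$. At $T_2$, the horizontal base position and both frame origins lie on the $x$-axis. The motion therefore changes $x_b$ by $a$, changes the swing frame by $(a,\,b+Lc,\,c)$, and leaves $h$ unchanged.

Let $N$ be the forward horizontal unit normal to the toe line. A rotation $\delta\alpha$ changes $x_b$ by $HN_x\delta\alpha$ and $h$ by $-\ell N_x\delta\alpha$. It does not move the landing heel line horizontally, because that line is at ground level. Restoring $x_b$ requires $\delta\alpha=-a/(HN_x)$. Hence

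$$G(T_2)z=(a,\ b+Lc,\ c,\ \ell a/H)^T.$$

Multiplication by $R\Pi$ gives Eq. (9). ∎

### A.3 Proofs of Theorems 1 and 2

We use two standard facts. First, a fixed point of a smooth map is locally exponentially stable if the spectral radius of its derivative is below one, and unstable if it is above one. Second, the eigenvalues of two $j\times j$ matrices $M_1,M_2$ in a fixed bounded set can be paired at distance at most $C\|M_1-M_2\|^{1/j}$ [12].

The block matrix in Eq. (8) has the eigenvalues of $A$ together with $2n$ zeros. For fixed UA gains, $r(P'(0))\to r(A)$ as $\lambda\to\infty$. This proves items 1 and 2 of Theorem 1.

For the claim about outputs, fix the gains and consider the smooth map $X\mapsto(x_F,y_U)$, with $y_U$ evaluated at heel liftoff. In directions with $x_F=0$, its derivative is exactly $z\mapsto(0,E_0z)$. If $E_0z=0$, the robot moves rigidly with its footprint while its base pose stays fixed, which forces $z=0$. The derivative is therefore injective, and

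$$\|X\|\le C'(\|x_F\|+\|y_U\|)\quad\text{near }X=0.\tag{20}$$

If the gait is unstable, then for a sufficiently small $\varepsilon_1>0$ there are orbits that start arbitrarily near zero and leave the ball of radius $\varepsilon_1$. Since $P$ is locally Lipschitz, their first point outside this ball still lies where Eq. (20) holds. Take $\varepsilon_0=\varepsilon_1/C'$.

For Theorem 2, rescaling time by $\lambda$ in the output equation shows that $\rho_0$ and $\rho_1$ are exponentially small in $\lambda$. So is the right-hand side of Eq. (8). Thus $P'(0)$ converges exponentially fast to the block matrix with $A=A_\infty$. By Eq. (9), the eigenvalues of $A_\infty$ are $\mu,-1,-1$. The two standard facts give all the conclusions. ∎

### A.4 Proof of Theorem 3

At $T_1$, displace the footprint by $z$ and the joints by $E_0z$, with $\delta\alpha=0$. By the definition of $E_0$, neither the base nor the swing foot moves. In particular, $\delta\alpha=0$ is the choice prescribed in Eq. (4). Therefore

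$$G(T_1)+D(T_1)E_0=0.$$

Combining this with Eq. (7) gives

$$A-(1-\rho_0)A_\infty=R\,\Pi\left[\rho_0\int_{T_1}^{T_2}(\dot G+\dot DE_0)\,dt+\rho_1D(T_2)E_1\right].$$

Equation (17) now gives Eq. (11).

Since $0\le1-\rho_0\le2$, the matrix $(1-\rho_0)A_\infty$ has norm at most $2K_0$ and spectral radius $(1-\rho_0)\max(1,|\mu|)$. The spectral radius is uniformly continuous on bounded sets. Choose $\tau_0$ so that a perturbation of norm at most $K_0\tau_0$ changes it by less than $\varepsilon$, and apply Theorem 1. ∎

### A.5 Proof of Theorem 4

By (C1), $\theta$ equals the forward displacement of the base since the start of the step. Let $q_k$ be the landing posture and $L_k$ the phase at toe strike. Then, exactly,

$$\theta_k=d_k+\xi(q_k),\qquad d_{k+1}=d_k+\Lambda(q_k)-L_k.$$

Condition (C3) gives $\|q_k-\phi^U(\theta_k)\|\le e$ and $|\phi^O_\beta(L_k)|\le e$. Equation (13) follows from (C2).

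Put $u_k=d_k-\bar d(\theta^*)$ and $u^*=C(1+1/m)e$. By Cauchy's mean value theorem,

$$\bar\Lambda(\theta_k)-L=m_k\big(\bar d(\theta_k)-\bar d(\theta^*)\big)\quad\text{for some }m_k\ge m.$$

If $u_k>u^*$, Eq. (13) gives $u_{k+1}\ge u_k+m(u_k-Ce)-Ce$. Equivalently,

$$u_{k+1}-u^*\ge(1+m)(u_k-u^*).$$

The case $u_k<-u^*$ is symmetric. While (C1)–(C3) hold, the first inequality in Eq. (13) keeps $d_k$ bounded. They therefore cannot hold for all later steps. ∎

### A.6 Proof of Theorem 5

After a time $t$ in the UA domain,

$$y_U(t)=e^{-\omega t}\big[(1+\omega t)\,y_U(0)+t\,\dot y_U(0)\big].$$

Both coefficients decrease for $t\ge1/\omega$. Hence $\|y_U\|_1\le\eta$ at heel strike.

Hold the support foot fixed and change the joints one at a time from $\phi^U(\theta)$ to their actual values. Changing joint $j$ rotates the swing foot by at most $|y_{U,j}|$. The directed heel line therefore makes an angle $\vartheta\le\eta<\pi/2$ with the support toe line, which is horizontal.

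If the heel line has elevation $\iota$ and relative heading $\Delta\psi$, then $\cos\vartheta=\cos\iota\cos\Delta\psi$. Thus $|\Delta\psi|\le\vartheta\le\eta$. The reset preserves this heading by (A1), and the heel line stays fixed during the OA domain. ∎

### A.7 Proof of Proposition 3

**Robot.** The trunk carries an axisymmetric wheel on a pitch axis and two identical legs attached at the same hip point. Each leg has hip yaw, hip roll, hip pitch, knee, ankle roll, and ankle pitch joints, in that order. The ankle pitch axis is the heel line. Every link has positive definite inertia and is symmetric about the sagittal plane when the yaw and roll angles vanish. Sagittal motions are then compatible with the dynamics and the impacts.

Choose a standing posture with bent knees and distinct hip yaw and roll axes, in which the ankle roll axes miss the hip. Both leg Jacobians are invertible there. Take the foot length $\ell_f$ and the gap $\ell>0$ small, and set $L=\ell_f+\ell$ and $T=L/v$. All motions below can then be kept near this posture.

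The FA and OA controlled variables are local coordinates in that region. Every smooth motion compatible with the contacts is realizable in these two domains, because no nonzero admissible velocity leaves all the joints at rest. A reset as in (A1) is obtained by leveling the heel line through the leg's inverse kinematics and then projecting the velocity in the kinetic energy metric.

**Single-support motion.** Let $w$ collect the sagittal poses of the base and the swing foot. Together with $\alpha$ and the absolute wheel angle, these are coordinates for sagittal single support. Fix $T_2\in(0,T)$ and a smooth curve $w^0$ on $[0,T_2]$ with the following properties.

- The base moves at speed $v$, with constant height $H$ and constant pitch.
- The swing foot starts one step behind the support foot, with its toe at rest on the ground and its heel raised.
- The swing heel stays above the ground until $T_2$. It then reaches the next footprint with zero velocity and with the toe raised.

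Set $T_1=T_2-\tau_U$. On $[0,T_1]$, use $w=w^0$ and $\alpha=0$.

At the configuration $w=w^0(T_2)$, $\alpha=\tau_U^2$, let $W$ be the unique sagittal UA velocity with two properties. Its swing-heel velocity is $((\mu_0-1)H/\ell,\,-1)$, and it is orthogonal, in the kinetic energy metric, to all UA velocities that leave the swing heel at rest. It stays bounded as $\tau_U\to0$. Its wheel component is zero, since the absolute wheel speed decouples in the kinetic energy.

Let $W_w$ be the $w$-component of $W$. On $[T_1,T_2]$, prescribe

$$\alpha=(t-T_1)^2,\qquad w=w^0+\epsilon\chi(t)W_w,\qquad \chi(t)=\frac{(t-T_2)(t-T_1)^3}{\tau_U^3}.$$

Here $\chi\le0$, $|\dot\chi|\le1$, $\chi(T_2)=0$, and $\dot\chi(T_2)=1$. Also, $\chi,\dot\chi,\ddot\chi$ vanish at $T_1$. For a small $\epsilon>0$ independent of $\tau_U$, the base keeps moving forward. The heel stays above the ground until $T_2$ and lands transversally with $\mu=\mu_0$.

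**Impacts and double support.** The heel impact is the orthogonal projection onto the velocities that leave the heel at rest. It therefore subtracts exactly $\epsilon W$, after which the base again has the velocity prescribed by $w^0$.

Continue this base motion through the OA domain. Bring the pitch and pitch rate of the trailing foot smoothly to the initial values of the swing foot. Let the pitch of the leading foot first reach zero at $T$, with nonzero rate.

The leading foot rotates about its ankle pitch axis. Stopping it while leaving every other link velocity unchanged is thus compatible with the FA contact, and requires an impulsive wrench on that foot alone. This is therefore the toe impact. It preserves the base and swing-foot velocities, so the trunk and leg motions close up periodically.

**Wheel motion.** In single support, the moment balance about the toe line is

$$\dot\sigma=\tau_g+\ell_fF_{\rm heel},\qquad\sigma=\sigma_0+I_w\Omega.$$

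Here $I_w$ and $\Omega$ are the wheel's inertia and absolute speed. The gravity moment $\tau_g$ and the term $\sigma_0$ are fixed by the motion already prescribed.

Choose $\Omega$, continuous at $T_1$, so that $F_{\rm heel}=T_1-t$ in the FA domain and $F_{\rm heel}=0$ in the UA domain. Heel liftoff is then transversal, and the unactuated equation holds. The joint torques supply the remaining equations.

Choose $\Omega(0)$ large enough, independently of $\tau_U$, that $\sigma>0$ throughout the UA domain. During the OA domain, return the wheel smoothly to its initial angle and speed.

**References and bounds.** Since $\theta=x_b$ has positive derivative, this motion defines smooth references $\phi^i(\theta)$, which we extend slightly past their intervals. All outputs vanish on it. The derivative $\partial x_b/\partial\alpha$ equals the base height, so Proposition 1 makes the UA decoupling matrix invertible. Thus (A2) and (A3) hold.

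As $\tau_U\to0$, the single-support positions and velocities stay bounded. So do the accelerations in the FA domain and immediately after liftoff. The heel force has slope $-1$ at liftoff, so $J$ is bounded. By Eq. (16), $E_0$ and $E_1$ are bounded, as are $D$, $\dot D$, and $\dot G$. The matrices $\Pi$ and $A_\infty$ do not depend on $\tau_U$. Hence $K$ and $\|A_\infty\|$ stay bounded.

**Sagittal instability.** The sagittal values of $X$ form a subspace $S$ that is locally invariant under $P$ for all gains. It is therefore invariant under $P'(0)$ and under its high-gain limit. By Eqs. (8) and (9), the coordinate $a$ is a left eigenvector of this limit with eigenvalue $\mu_0$, and it does not vanish on $S$. The restriction of $P'(0)$ to $S$ consequently has an eigenvalue tending to $\mu_0$. If $|\mu_0|>1$, the sagittal step map is unstable for all sufficiently large $\lambda$. ∎
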